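# The Non-Signaling Limit of Pairwise Key Agreement over a Multiple Access Channel with a Two-Way Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how much feedback can add in pairwise key agreement over a multiple access channel (MAC). Two users control the inputs, a third only listens, and each pair wants a key hidden from the remaining user. When the listener's output is conditionally independent of the feedback given the inputs, we show that the rates of its two keys lie in the capacity region that the MAC would have if its transmitters shared arbitrary non-signaling correlations. We then let the feedback come from a separate link that can carry information in both directions, and prove a dichotomy. If the link is simple in the sense of secure computation, as noiseless links are, it adds nothing to these two rates at any bandwidth. Otherwise their region tends to the whole non-signaling region as the bandwidth grows, even for pre-generated keys. For a MAC with a separate link, the inner and outer bounds of Salimi et al. on the sum of the two rates are each within a factor of two of capacity, and neither factor can be lowered. For an explicit family of channels, we determine the region of all three keys within a constant number of bits.

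## I. Introduction

Transmitters that overhear each other can usually raise their rates by sharing parts of their messages. This option is closed when each must hide its key from the other. It is then unclear what cooperation remains possible, and how much it is worth.

Information-theoretic key agreement goes back to [2], [3], and MACs whose transmitters eavesdrop on each other were studied in [4], [5]. Salimi, Bloch, Gabry, Skoglund and Papadimitratos [1] considered three pairwise keys over a generalized MAC with adaptive encoders and no public channel. Their first scheme sends pre-generated keys with wiretap codes. Their second also extracts keys from the feedback. Both inner bounds use independent channel inputs, whereas their outer bounds allow arbitrary dependence.

In this paper, we identify the dependence that secrecy permits: it is the dependence produced by a non-signaling box. Such boxes are known to enlarge capacity regions [7]–[10], where they serve as an idealization that is stronger than entanglement. Yao and Jafar [10] recently found the MAC capacity region when the receiver also shares the box, and showed that the largest sum-rate gain with two senders is a factor of two. Here the region with a box between the transmitters turns out to be the answer to an entirely classical problem.

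Specifically, we prove the following.

- The two keys of the listening user obey a non-signaling outer bound (Theorem 1).
- For a MAC with a separate two-way link, either the link is useless for these keys or the bound is approached as the link bandwidth grows (Theorem 2). Noiseless conferencing [6] is of the first kind. A pair of binary symmetric channels with crossover probability in $(0,1/2)$ is of the second, so adding noise to a link can enlarge the key region.
- On an explicit channel, the gain must be paid for with the third key. We determine this trade-off within a constant, for general and for pre-generated keys (Theorem 3).
- For a MAC with a separate link, each sum-rate bound of [1] can be improved by a factor approaching two, and by no more (Corollary 1).

We also show that the second inner bound of [1] is not always achievable as stated (Remark 2).

Our scheme uses oblivious transfer, whose close relation to the Popescu–Rohrlich box was observed in [11], and relies on the completeness theorem of [12], [13]. The MAC in Theorem 3 is a minor variant of the sum-product lock of [10].

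Section II gives the model. Section III presents the non-signaling characterization and a binary example. Section IV treats all three keys and compares with [1]. The longer proofs are in the appendices.

## II. Key Agreement Model

All alphabets are finite and logarithms are binary. We write $h$ for binary entropy and $\|\cdot\|$ for total variation distance.

A generalized MAC is a memoryless channel $P(y_1,y_2,y_3|x_1,x_2)$. Users 1 and 2 have independent private randomness $V_1,V_2$. At time $i$, User $j\in\{1,2\}$ sends a function of $(V_j,Y_j^{i-1})$. Their views after $n$ uses are
$$A=(V_1,Y_1^n),\qquad B=(V_2,Y_2^n).$$
User 1 computes $K_{12},K_{13}$ from $A$. User 2 computes $\hat K_{12},K_{23}$ from $B$. User 3 computes $\hat K_{13},\hat K_{23}$ from $Y_3^n$.

**Definition 1.** A triple $(R_{12},R_{13},R_{23})$ is achievable if there are codes with key sets $\mathcal K_{jl}$ such that $\frac1n\log|\mathcal K_{jl}|\to R_{jl}$ and the following all tend to zero:
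$$\log|\mathcal K_{jl}|-H(K_{jl}),\quad \Pr\{K_{jl}\ne\hat K_{jl}\},\quad I(K_{12};Y_3^n),\quad I(K_{13};B),\quad I(K_{23};A).$$

This is the model of [1]. There the leakage of $K_{13}$ is measured against $(X_2^n,Y_2^n)$, which is equivalent because $V_2-(X_2^n,Y_2^n)-A$ is a Markov chain, and likewise for $K_{23}$.

Let $\mathcal R(P)$ be the set of achievable pairs $(R_{13},R_{23})$. Let $\mathcal R_{\rm pre}(P)$ be the subset achievable with *pre-generated* keys, meaning that $K_{j3}$ is a uniform component of $V_j$. Unlike in the first scheme of [1], the encoders may still use the feedback.

A *link* is a channel $\Lambda(z_1,z_2|l_1,l_2)$ between Users 1 and 2. Given a MAC $W(y|x_1,x_2)$, let $W\otimes\Lambda^m$ be the generalized MAC that consists of one use of $W$, observed only by User 3, and $m$ independent uses of $\Lambda$ with their own inputs.

**Definition 2.** A link is *two-way* if each user has an input under which the law of its own output depends on the other user's input. A link is *simple* if
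$$\Lambda(z_1,z_2|l_1,l_2)=f(l_1,z_1)\,g(l_2,z_2)\,\mathbf 1\{\alpha(l_1,z_1)=\beta(l_2,z_2)\}\tag{1}$$
for some functions $f,g\ge0$ and $\alpha,\beta$.

Condition (1) is the combinatorial form of simplicity in [13]: the matrix indexed by $(l_1,z_1)$ and $(l_2,z_2)$ splits into rank-one blocks. Noiseless links and shared randomness are simple. Binary symmetric and erasure channels are not, unless they are noiseless or useless.

**Definition 3.** A *non-signaling code* of length $t$ for $W$ consists of an ordinary decoder and a kernel $N(x_1^t,x_2^t|u_1,u_2)$ whose $x_j^t$-marginal depends only on the message $u_j$, for $j=1,2$. The region $\mathcal C_{\rm NS}(W)$ is the closure of the rate pairs that such codes achieve with vanishing average error.

We denote the ordinary capacity region of $W$ by $\mathcal C(W)$ and its sum capacity by $C_\Sigma(W)$.

## III. The Keys of User 3 and Non-Signaling Codes

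### A. Principle of the Scheme

Secrecy makes $(K_{23},X_2^n)$ almost independent of $K_{13}$, and $(K_{13},X_1^n)$ almost independent of $K_{23}$. Thus the conditional law of the inputs given the keys is almost non-signaling.

Conversely, a non-signaling kernel can be sampled with a single *oblivious transfer*. In this primitive, User 1 holds a table and User 2 holds an index. User 2 learns only the indexed entry, and User 1 learns nothing. Given $u_1$ and $u_2$, the users proceed as follows.

1. User 1 draws $X_1^t\sim N(\cdot|u_1)$.
2. For every possible message $u$ of User 2, User 1 draws a table entry $T_u\sim N(\cdot|X_1^t,u_1,u)$.
3. User 2 obtains $X_2^t=T_{u_2}$ by oblivious transfer.

The pair $(X_1^t,X_2^t)$ has law $N(\cdot,\cdot|u_1,u_2)$. One non-signaling condition makes Step 1 possible without knowledge of $u_2$. The other ensures that $T_{u_2}$ reveals nothing about $u_1$.

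### B. Main Results

Every generalized MAC can be factored as
$$P(y_1,y_2,y_3|x_1,x_2)=P(y_1,y_2|x_1,x_2)\,\bar W\big(y_3\,|\,(x_1,y_1),(x_2,y_2)\big),$$
where we regard $\bar W$ as a MAC with inputs $(x_j,y_j)$.

**Theorem 1.** *Every generalized MAC satisfies $\mathcal R(P)\subseteq\mathcal C_{\rm NS}(\bar W)$. In particular, if $P=P(y_1,y_2|x_1,x_2)W(y_3|x_1,x_2)$, then $\mathcal R(P)\subseteq\mathcal C_{\rm NS}(W)$.*

*Proof:* See Appendix A. ∎

**Theorem 2.** *Let $W$ be a MAC and $\Lambda$ a link.*

*(a) If $\Lambda$ is simple, then for every $m$,*
$$\mathcal R_{\rm pre}(W\otimes\Lambda^m)=\mathcal R(W\otimes\Lambda^m)=\mathcal C(W).$$

*(b) If $\Lambda$ is two-way and not simple, then*
$$\overline{\bigcup_m\mathcal R_{\rm pre}(W\otimes\Lambda^m)}=\overline{\bigcup_m\mathcal R(W\otimes\Lambda^m)}=\mathcal C_{\rm NS}(W).$$
*In this case, any nonnegatively weighted sum rate whose maximum is larger on $\mathcal C_{\rm NS}(W)$ than on $\mathcal C(W)$ is already improved at $m=1$, with pre-generated keys.*

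*Proof:* See Appendix B. ∎

The limit in (b) does not depend on the link. By Theorem 1, no feedback that is conditionally independent of User 3's output can exceed it. We do not give a single-letter formula for $\mathcal C_{\rm NS}(W)$, and we leave open whether a finite $m$ always attains the limit.

### C. A Binary Example

**Example 1.** Let $W$ be the binary adder $Y=X_1+X_2\in\{0,1,2\}$. With any simple link, the largest value of $R_{13}+R_{23}$ is exactly $3/2$. With any two-way link that is not simple, pre-generated keys exceed $3/2$ at $m=1$. As $m\to\infty$, their sum rate tends to at least
$$2\log(1+1/\sqrt2)>1.543.$$

By Theorem 2, it suffices to find this sum rate in $\mathcal C_{\rm NS}(W)$. We use correlated inputs, in the spirit of [16], [17]. Let $(X_1^n,X_2^n)$ be i.i.d. pairs of uniform bits that differ with probability $p=\sqrt2-1$. Then $H(X_1|Y)=p$ and $H(X_1|X_2)=H(X_2|X_1)=h(p)$.

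Randomly bin $X_1^n$ into indices $F$ and $K_1$ of rates $p+\delta$ and $h(p)-p-2\delta$. Bin $X_2^n$ into an index $K_2$ of rate $h(p)-\delta$. By the Slepian–Wolf and random binning lemmas [15], the following hold asymptotically:

- $(F,Y^n)$ determines $X_1^n$, and hence $X_2^n$;
- $(F,K_1)$ is uniform and independent of $X_2^n$ in total variation;
- $K_2$ is uniform and independent of $X_1^n$ in total variation.

By averaging, conditioning on a suitable value of $F$ gives the hypotheses of Lemma 1 in Appendix A with $\eta\to0$. Hence $(h(p)-p,\,h(p))\in\mathcal C_{\rm NS}(W)$, and $2h(p)-p$ has the stated value.

## IV. The Three-Key Trade-Off and the Gap to Earlier Bounds

### A. Main Results

Let $q$ be a prime power and $k=\log q$. The MAC $W_q$ has inputs $x_j=(u_j,a_j)\in\mathbb F_q^2$ and output
$$Y=\begin{cases}(u_1,u_2),&a_2=a_1+u_1u_2,\\ \perp,&\text{otherwise.}\end{cases}$$
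The link $\Lambda_q$ has two parts. In the forward part, User 1 enters $(r,b)\in\mathbb F_q^2$ and User 2 receives $Z=(\xi,\,b+r\xi)$, where $\xi$ is uniform on $\mathbb F_q$. In the return part, User 2 sends one noiseless symbol $F\in\mathbb F_q$. Put $\mathcal B=[0,2k]\times[0,k]^2$.

Following [1], we call $K_{12}$ pre-generated if it is a pair $(M_1,M_2)$ that both users must recover, where $M_j$ is a uniform component of $V_j$ independent of $K_{j3}$.

**Theorem 3.** *On $W_q\otimes\Lambda_q$, every achievable triple has $R_{12}\le2k$ and $R_{13},R_{23}\le k+1$. Moreover:*

*(a) Every triple in $\mathcal B$ with*
$$R_{12}+R_{13}+R_{23}\le3k$$
*is achievable. Every achievable triple satisfies this inequality with $3k+4$ on the right.*

*(b) If all three keys must be pre-generated, every triple in $\mathcal B$ with*
$$R_{12}+2(R_{13}+R_{23})\le4k$$
*is achievable. Every triple so achievable satisfies this inequality with $4k+8$ on the right.*

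*Proof:* The converse is in Appendix C. For achievability, note that with $r=0$ the link carries one noiseless symbol in each direction. If one user fixes its MAC input to $(0,0)$, the other can deliver a symbol $u$ by sending $(u,0)$. This gives $(2k,k,0)$ and $(2k,0,k)$ with pre-generated keys.

Next let $u_1,u_2$ be pre-generated key symbols. The following steps use the derandomization idea of [18].

1. User 1 draws a uniform $b$ and enters $(u_1,b)$ into the link.
2. User 2 receives $(\xi,a_2)$, where $a_2=b+u_1\xi$, and returns $F=u_2-\xi$.
3. User 1 sets $a_1=b-u_1F$. Each User $j$ sends $(u_j,a_j)$ over the MAC.

Since $a_1+u_1u_2=b+u_1\xi=a_2$, User 3 receives $(u_1,u_2)$. The view $(u_2,\xi,a_2)$ is independent of $u_1$, and the view $(u_1,b,F)$ is independent of $u_2$. Pipelining the steps gives $(0,k,k)$ with pre-generated keys.

The symbol $F$ is uniform and independent of $(u_1,u_2)$, so using it as $K_{12}$ gives $(k,k,k)$. Time sharing between these points yields both regions. ∎

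**Remark 1.** The proof of (6) in Appendix C applies to any MAC and any forward channel, with a noiseless return of $d$ bits per use. It shows that pre-generated keys satisfy $R_{13}+R_{23}\le C_\Sigma(W)+d$. Taking $d=0$ shows that the two-way assumption in Theorem 2(b) cannot be dropped.

### B. Comparison with the Earlier Bounds

We recall the parts of [1] that concern User 3. The outer bound [1, Theorem 4] requires
$$R_{13}\le I(X_1,Y_1;Y_3|X_2,Y_2),\qquad R_{23}\le I(X_2,Y_2;Y_3|X_1,Y_1)$$
for some joint input law.

The inner bound [1, Theorem 3] has independent auxiliaries $S_{jl}$, from which User $j$ draws its input. It has further auxiliaries $T_{jl}$ drawn from $(X_j,Y_j,S_{jl})$. With $S=(S_{13},S_{23})$, let
$$\begin{aligned}
r_{13,p}&=[I(S_{13};Y_3|S_{23})-I(S_{13};X_2,Y_2,S_{12},T_{12}|S_{23})]^+,\\
r_{13,s}&=[I(T_{13};Y_3|S,T_{23})-I(T_{13};X_2,Y_2,S_{12},T_{12}|S,T_{23})]^+,
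\end{aligned}$$
and define $r_{23,p},r_{23,s}$ symmetrically. Subject to constraints on the description rates of the $T_{jl}$, the bound allows $R_{j3}\le r_{j3,p}+r_{j3,s}$ and
$$R_{13}+R_{23}\le[r_{13,p}+r_{23,p}-I(S_{13};S_{23}|Y_3)]^++[r_{13,s}+r_{23,s}-I(T_{13};T_{23}|Y_3,S)]^+.\tag{2}$$

Let $\Sigma_{\rm in}$, $\Sigma$ and $\Sigma_{\rm out}$ be the largest values of $R_{13}+R_{23}$ in this inner bound, the capacity region and this outer bound.

**Corollary 1.** *On every channel $W\otimes\Lambda^m$,*
$$C_\Sigma(W)=\Sigma_{\rm in}\le\Sigma\le\Sigma_{\rm out}\le2C_\Sigma(W).$$
*Over such channels with $C_\Sigma(W)>0$, both $\Sigma/\Sigma_{\rm in}$ and $\Sigma_{\rm out}/\Sigma$ have supremum exactly $2$.*

*Proof:* Drop the leakage terms from the rates $r$ in (2) and apply the identity
$$I(G;Y|G')+I(G';Y|G)-I(G;G'|Y)=I(G,G';Y)-I(G;G').$$
The two brackets are then at most $I(S;Y_3)$ and $I(T_{13},T_{23};Y_3|S)$. The auxiliaries are independent of $Y_3$ given the two MAC inputs, and these inputs are independent of each other. Hence $\Sigma_{\rm in}\le C_\Sigma(W)$. Equality holds when $S_{j3}$ is User $j$'s MAC input and the other auxiliaries and link inputs are constant.

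An ordinary MAC code gives $\Sigma\ge C_\Sigma(W)$. Each term of the outer bound is at most the capacity of $W$ with one input fixed optimally, so $\Sigma_{\rm out}\le2C_\Sigma(W)$.

Appendix C shows that $C_\Sigma(W_q)\le k+4$. With the link $\Lambda_q$, Theorem 3 gives $\Sigma\ge2k$. With a noiseless link, Theorem 2(a) gives $\Sigma\le k+4$, while inputs uniform on $\{a_2=a_1+u_1u_2\}$ give $\Sigma_{\rm out}\ge2k$. Let $q\to\infty$. ∎

**Remark 2.** We evaluated (2) directly because, for general channels, the region of [1, Theorem 3] can contain points that are not achievable. Appendix D gives an example.

## Appendix A: Proof of the Outer Bound in Theorem 1

We first turn an almost non-signaling law into an exact one. Let $\mu_j$ be the uniform law on the range of $K_j$, and write $\mathbf X_j=X_j^n$.

**Lemma 1.** *Suppose that*
$$\|P_{K_1K_2\mathbf X_2}-\mu_1P_{K_2\mathbf X_2}\|\le\eta,\qquad \|P_{K_1K_2\mathbf X_1}-\mu_2P_{K_1\mathbf X_1}\|\le\eta.$$
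*Suppose also that, when $(\mathbf X_1,\mathbf X_2)$ is sent over $W^n$, a decoder recovers $(K_1,K_2)$ with error at most $\eta$. Then there is a non-signaling code with the same message sets and average error at most $7\eta$.*

*Proof:* Taking marginals gives $\|P_{K_1K_2}-\mu_1P_{K_2}\|\le\eta$ and $\|P_{K_2}-\mu_2\|\le\eta$. Hence $\|P_{K_1K_2}-\mu_1\mu_2\|\le2\eta$.

Let $N_j=P_{\mathbf X_j|K_j}$, chosen arbitrarily where undefined. Then
$$\|P_{K_1K_2\mathbf X_2}-P_{K_1K_2}N_2\|\le\eta+\|\mu_1P_{K_2}-P_{K_1K_2}\|\le2\eta,$$
and likewise for $\mathbf X_1$.

Given $(k_1,k_2)$, use a maximal coupling to replace each $\mathbf X_j$ by a variable $\mathbf X_j'$ with law $N_j(\cdot|k_j)$. For key pairs of probability zero, use the product $N_1N_2$. The resulting kernel is exactly non-signaling.

The inputs change with probability at most $4\eta$. The error is therefore at most $5\eta$ under $P_{K_1K_2}$, and at most $7\eta$ under $\mu_1\mu_2$. ∎

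Now consider a code as in Definition 1. The encoders never see $Y_3$. So, given $(A,B)$, the sequence $Y_3^n$ is the output of $\bar W^n$ with inputs $(X_1^n,Y_1^n)$ and $(X_2^n,Y_2^n)$. Moreover,
$$D(P_{K_{13}B}\,\|\,\mu_1P_B)=\log|\mathcal K_{13}|-H(K_{13})+I(K_{13};B)\to0,$$
and symmetrically for $(K_{23},A)$. By Pinsker's inequality, Lemma 1 applies to $\bar W$ with $K_j=K_{j3}$ and $\eta\to0$.

If $\bar W$ ignores some input components, marginalizing them out preserves the non-signaling property. This proves the second claim, and also shows that $\mathcal R(W\otimes\Lambda^m)\subseteq\mathcal C_{\rm NS}(W)$. ∎

## Appendix B: Proof of Theorem 2

In Appendices B and C, $X_j$ denotes User $j$'s input to $W$, and $Y=Y_3$.

### Simple Links

**Lemma 2.** *Consider codes for $W\otimes\Lambda^m$ as in Definition 1. Let $Q$ be a function of $(A,B)$ such that $A-Q-B$ is a Markov chain. Then the distance from $\frac1n\big(H(K_{13}|Q),H(K_{23}|Q)\big)$ to $\mathcal C(W)$ tends to zero.*

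*Proof:* Conditional independence, Fano's inequality and memorylessness give
$$\begin{aligned}
H(K_{13}|Q)=H(K_{13}|X_2^n,Q)&\le\sum_iI(X_{1i};Y_i|X_{2i},Q)+o(n),\\
H(K_{23}|Q)=H(K_{23}|X_1^n,Q)&\le\sum_iI(X_{2i};Y_i|X_{1i},Q)+o(n),\\
H(K_{13}|Q)+H(K_{23}|Q)=H(K_{13},K_{23}|Q)&\le\sum_iI(X_{1i},X_{2i};Y_i|Q)+o(n).
\end{aligned}$$
The inputs are independent given $Q$. These are therefore the inequalities defining $\mathcal C(W)$, with time-sharing variable $(Q,i)$. ∎

Suppose (1) holds, and let $Q$ list the values $\alpha=\beta$ over all link uses. Then $Q$ is a function of either view. Multiplying (1) over time shows that, for fixed $Q$, the probability of $(A,B)=(a,b)$ is a function of $a$ times a function of $b$. Thus $A-Q-B$.

Secrecy gives $H(K_{j3}|Q)=nR_{j3}+o(n)$, so Lemma 2 yields $\mathcal R\subseteq\mathcal C(W)$. An ordinary MAC code with an idle link gives $\mathcal C(W)\subseteq\mathcal R_{\rm pre}$. This proves (a).

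### Oblivious Transfer over the Link

The completeness theorem of [13], which extends [12], states that every finite two-party functionality that is not simple is complete for statistically secure computation against passive parties. We use the following instance.

*Let $\Lambda$ not be simple. Fix finite sets of indices and table entries, and let $\eta>0$. There is a protocol with a bounded number of uses of $\Lambda$ and of noiseless bits such that, for every table $T$ and index $u$:*

- *User 2 outputs $T_u$ with probability at least $1-\eta$;*
- *User 1's view is within distance $\eta$ of a law that depends only on $T$;*
- *User 2's view is within distance $\eta$ of a law that depends only on $(u,T_u)$.*

If $\Lambda$ is two-way, each noiseless bit can be replaced by a repetition code over $\Lambda$, with the listener's input held fixed. Choose these codes so that the total error probability is at most $\eta$. The law of the extra observations depends only on the bits sent, which already belong to both views. The three properties therefore hold, with $2\eta$ in place of $\eta$, for a protocol that uses only $\Lambda$. Let $\ell$ be its number of link uses.

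### Code Construction

Take a point of $\mathcal C_{\rm NS}(W)$. Choose a non-signaling code with nearly these rates, large length $t$, message sets $\mathcal U_1,\mathcal U_2$ and small error $\epsilon$. Run Steps 1–3 of Section III-A with the protocol above, and send the resulting sequences over $W^t$.

With fresh randomness in each run, this defines a memoryless channel. Its inputs are $(U_1,U_2)$. Its outputs are $Y^t$ and the views $A_0,B_0$ of the run, which include $U_1$ and $U_2$ respectively.

Let $U_1,U_2$ be independent and uniform. Then $(U_1,X_1^t,T)$ is independent of $U_2$. By the non-signaling property, $(U_2,T_{U_2})$ is independent of $U_1$. Hence the laws of $(U_2,A_0)$ and $(U_1,B_0)$ are within $2\eta$ of product laws.

Conditional entropy is continuous with a modulus that does not depend on the conditioning alphabet. So, for small enough $\eta\le\epsilon/2$,
$$I(U_1;B_0)<1,\qquad I(U_2;A_0)<1.$$
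Fano's inequality gives
$$H(U_1,U_2|Y^t)\le\phi:=1+2\epsilon\log(|\mathcal U_1||\mathcal U_2|).$$

Over many runs, User $j$ uses an i.i.d. uniform codebook of rate $\log|\mathcal U_j|-\phi-1$ per run. One bit per run of the codeword index is a random dummy message. The rest is the pre-generated key. A user whose key rate would be negative sends i.i.d. uniform symbols and no key.

### Reliability and Security Analysis

We have
$$I(U_j;Y^t)\ge\log|\mathcal U_j|-\phi,\qquad j=1,2,$$
so User 3 decodes each codeword with vanishing error.

Averaged over User 2's codebook, its codeword is i.i.d. uniform. Given that codeword, User 2's key, dummy message and codebook are independent of the other observations and of $K_{13}$. The average leakage of $K_{13}$ is thus that of a random wiretap code over the memoryless channel $U_1\to B_0$.

The dummy rate exceeds $I(U_1;B_0)$, so this leakage vanishes by channel resolvability [14]. The same holds for $K_{23}$. Some pair of codebooks therefore makes the error and both leakages vanish together.

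If $mt\ge\ell$, each run's protocol fits into the $t$ channel uses that precede its transmission. The key rates are then $[\log|\mathcal U_j|-\phi-2]^+/t$. They approach the chosen point as $t\to\infty$ and $\epsilon\to0$. Theorem 1 gives the reverse inclusion.

For $m=1$, use this scheme on a fraction $\min\{1,t/\ell\}$ of the MAC uses, and an optimal ordinary code on the rest. This proves the last claim of (b). ∎

## Appendix C: Proof of the Converse in Theorem 3

**Lemma 3.** *For arbitrarily distributed inputs to $W_q^n$,*
$$H(Y^n|X_1^n)+H(Y^n|X_2^n)\le n(k+4)+I(X_1^n;X_2^n).$$

*Proof:* Regard $x_1$ as the line with slope $u_1$ and intercept $a_1$, and $x_2$ as a point. The output differs from $\perp$ exactly when the point lies on the line.

First consider one pair $(X_1,X_2)$ that is always incident. Using the copy device of [20], let $X_2'$ be a conditionally independent copy of $X_2$ given $X_1$. Put $\pi=\Pr\{X_2'=X_2\}$. Two distinct points determine the line, and each point lies on $q$ lines. Hence
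$$H(X_1|X_2)=I(X_1;X_2'|X_2)+H(X_1|X_2,X_2')\le I(X_1;X_2)+\pi k.$$
Each line has $q$ points, so
$$H(X_2|X_1)=H(X_2'|X_1,X_2)\le1+(1-\pi)k.$$
The two conditional entropies thus sum to at most $k+1+I(X_1;X_2)$.

For $t$ incident pairs we tensorize as in [19]. Apply the bound to pair $i$ conditionally on all earlier pairs, and use
$$\sum_iI(X_{1i};X_{2i}|X_1^{i-1},X_2^{i-1})\le I(X_1^t;X_2^t).$$
This gives
$$H(X_1^t|X_2^t)+H(X_2^t|X_1^t)\le t(k+1)+I(X_1^t;X_2^t).\tag{3}$$

In general, let $D=\{i:Y_i\ne\perp\}$, so that $H(D)\le n$. Then
$$H(Y^n|X_2^n)\le n+H(X_{1,D}|X_{2,D},D),$$
and symmetrically. Apply (3) for each value of $D$. Finally, use $I(X_{1,D};X_{2,D}|D)\le I(X_1^n;X_2^n)+n$. ∎

For independent inputs, $I(X_1,X_2;Y)\le H(Y|X_1)+H(Y|X_2)$. Lemma 3 therefore gives $C_\Sigma(W_q)\le k+4$.

### General Keys

Here $A=(V_1,F^n)$ and $B=(V_2,Z^n)$, and $F^n$ is a function of $B$. Let $J$ be any function of $A$ with $H(J|B)=o(n)$. Secrecy and Fano's inequality give
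$$nR_{13}\le H(K_{13}|B,J)+o(n)\le H(Y^n|X_2^n,J)+o(n).$$
Similarly, $nR_{23}\le H(Y^n|X_1^n,J)+o(n)$. Given either input, $Y$ takes at most $q+1$ values, so both rates are at most $k+1$. Lemma 3, applied conditionally on $J$, gives
$$n(R_{13}+R_{23})\le n(k+4)+I(A;B|J)+o(n).\tag{4}$$

Since $H(Z^n)\le2nk$ and $H(Z^n|V_1,V_2)=H(\xi^n)=nk$, we have $I(V_1;B)\le nk$. Hence
$$I(A;B)\le I(V_1;B)+H(F^n)\le2nk.$$
Taking $J=K_{12}$, we obtain
$$0\le I(A;B|J)=I(A;B)-I(J;B)\le2nk-nR_{12}+o(n).$$
This proves $R_{12}\le2k$ and, together with (4), part (a).

### Pre-Generated Keys

The preceding argument still applies with $J$ equal to User 1's estimate of $(M_1,M_2)$. It remains to prove the weighted bound.

Take $J=(M_1,F^n)$. Since $F^n$ is a function of $B$,
$$I(A;B|J)\le I(V_1;B|M_1)=I(V_1;B)-I(M_1;B)\le nk-H(M_1)+o(n).$$
Then (4) gives
$$H(M_1)+n(R_{13}+R_{23})\le n(2k+4)+o(n).\tag{5}$$

Next take $Q=(Z^n,F^n)$. Given the earlier transcript, the law of $Z_i$ depends on $V_1$ only, and $F_i$ depends on $V_2$ only. So $V_1$ and $V_2$ remain independent given every initial part of the transcript. In particular, $A-Q-B$, and
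$$I(V_2;Q)\le\sum_iH(F_i)\le nk,\qquad H(M_2|Q)=H(M_2|Q,V_1)=o(n).$$
The variables $K_{23}$ and $M_2$ are independent components of $V_2$. Therefore
$$H(K_{23}|Q)\ge H(K_{23},M_2|Q)-o(n)\ge nR_{23}+H(M_2)-nk-o(n).$$
Also $H(K_{13}|Q)=nR_{13}+o(n)$, because $Q$ is a function of $B$. Lemma 2 now gives
$$H(M_2)+n(R_{13}+R_{23})\le nC_\Sigma(W_q)+nk+o(n).\tag{6}$$
Adding (5) and (6), with $C_\Sigma(W_q)\le k+4$, proves (b). ∎

## Appendix D: The Example of Remark 2

Let $X_1$ be binary and $X_2$ constant. At each use, the channel draws a uniform bit $G$ and an independent $E\sim{\rm Bernoulli}(0.1)$. The outputs are
$$Y_1=E,\qquad Y_2=\begin{cases}G,&E=0,\\ \perp,&E=1,\end{cases}\qquad Y_3=(X_1,G).$$

In [1, Theorem 3], take $S_{13}=X_1$ uniform, $T_{13}=Y_1$, $T_{23}=Y_2$, and all other auxiliaries constant. The two constraints on $T_{12}$ and $T_{21}$ are trivial. The other three hold:
$$\begin{aligned}
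I(T_{13};X_1,Y_1|Y_3,S,T_{23})&=0\le I(S_{13};Y_3|S_{23}),\\
I(T_{23};X_2,Y_2|Y_3,S,T_{13})&=0\le I(S_{23};Y_3|S_{13}),\\
I(T_{13},T_{23};X_1,Y_1,X_2,Y_2|Y_3,S)&=h(0.1)\le1=I(S;Y_3).
\end{aligned}$$
We find $r_{13,p}=1$, $r_{23,s}=0.9$ and $r_{13,s}=r_{23,p}=0$. The right side of (2) is $1.9-h(0.1)>1.4$. So the stated region contains $(0,1,0.4)$.

Now consider any sequence of codes. The sequence $G^n$ is independent of $(V_1,E^n)$, so Fano's inequality gives $H(K_{13}|X_1^n)=o(n)$. User 2 knows $E^n$, so secrecy gives
$$nR_{13}\le H(X_1^n|E^n)+o(n)\le n-I(X_1^n;E^n)+o(n).$$

The bipartite support graph of $(Y_2,G)$ is connected. By the strong data processing inequality and its tensorization [21], [22], there is an $s<1$, independent of $n$, such that $I(K;G^n)\le sI(K;Y_2^n)$ whenever $K-Y_2^n-G^n$. Since $K_{23}$ is a function of $(V_2,E^n,G^n)$,
$$nR_{23}\le I(K_{23};G^n)+I(K_{23};X_1^n|G^n)+o(n)\le snR_{23}+I(E^n;X_1^n)+o(n).$$
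Adding the two bounds gives $R_{13}+(1-s)R_{23}\le1$, which excludes $(0,1,0.4)$. ∎

## References

[1] S. Salimi, M. Bloch, F. Gabry, M. Skoglund, and P. Papadimitratos, "Strong secrecy in pairwise key agreement over a generalized multiple access channel," arXiv:1603.05399, 2016.

[2] R. Ahlswede and I. Csiszár, "Common randomness in information theory and cryptography, Part I: Secret sharing," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[3] U. Maurer, "Secret key agreement by public discussion from common information," *IEEE Trans. Inf. Theory*, vol. 39, 1993.

[4] Y. Liang and H. V. Poor, "Multiple-access channels with confidential messages," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[5] S. Salimi and M. Skoglund, "Secret key agreement using correlated sources over the generalized multiple access channel," arXiv:1204.2922, 2012.

[6] F. M. J. Willems, "The discrete memoryless multiple access channel with partially cooperating encoders," *IEEE Trans. Inf. Theory*, vol. 29, 1983.

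[7] Y. Quek and P. W. Shor, "Quantum and superquantum enhancements to two-sender, two-receiver channels," *Phys. Rev. A*, vol. 95, 2017.

[8] F. Leditzky, M. A. Alhejji, J. Levin, and G. Smith, "Playing games with multiple access channels," *Nature Commun.*, vol. 11, 2020.

[9] O. Fawzi and P. Fermé, "Multiple-access channel coding with non-signaling correlations," arXiv:2206.10968, 2022.

[10] Y. Yao and S. A. Jafar, "The capacity region of the multiple access channel with non-signaling assistance," arXiv:2608.13860, 2026.

[11] S. Wolf and J. Wullschleger, "Oblivious transfer and quantum non-locality," in *Proc. IEEE ISIT*, 2005.

[12] J. Kilian, "More general completeness theorems for secure two-party computation," in *Proc. ACM STOC*, 2000.

[13] H. K. Maji, M. Prabhakaran, and M. Rosulek, "A unified characterization of completeness and triviality for secure function evaluation," in *Proc. INDOCRYPT*, 2012.

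[14] M. Hayashi, "General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel," *IEEE Trans. Inf. Theory*, vol. 52, 2006.

[15] M. H. Yassaee, M. R. Aref, and A. Gohari, "Achievability proof via output statistics of random binning," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[16] T. M. Cover, A. El Gamal, and M. Salehi, "Multiple access channels with arbitrarily correlated sources," *IEEE Trans. Inf. Theory*, vol. 26, 1980.

[17] P. Noorzad, M. Effros, and M. Langberg, "The unbounded benefit of encoder cooperation for the k-user MAC," arXiv:1601.06113, 2016.

[18] D. Beaver, "Precomputing oblivious transfer," in *Proc. CRYPTO*, 1995.

[19] V. M. Prabhakaran and M. M. Prabhakaran, "Assisted common information with an application to secure two-party sampling," arXiv:1206.1282, 2012.

[20] Z. Zhang and R. W. Yeung, "On characterization of entropy function via information inequalities," *IEEE Trans. Inf. Theory*, vol. 44, 1998.

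[21] R. Ahlswede and P. Gács, "Spreading of sets in product spaces and hypercontraction of the Markov operator," *Ann. Probab.*, vol. 4, 1976.

[22] V. Anantharam, A. Gohari, S. Kamath, and C. Nair, "On maximal correlation, hypercontractivity, and the data processing inequality studied by Erkip and Cover," arXiv:1304.6133, 2013.
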